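# What Perfectly Truthful Sequential Calibration Can Detect with Auxiliary Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential calibration measure that sees only the realized forecasts and binary outcomes cannot be perfectly truthful, complete, and sound. We study what changes when the forecaster may attach a message to each forecast, and truthfulness must also hold for forecasters who receive private signals. One bit per round removes the impossibility. Optimal play is then truthful and has expected error at most 1, while every wrong constant forecast of i.i.d. outcomes has linear error, whatever bits accompany it. For unrestricted messages we find the exact limit. On i.i.d. $\mathrm{Ber}(\alpha)$ outcomes with $0<\alpha<1$, a perfectly truthful and complete protocol can force linear error on forecasts with limiting empirical distribution $\nu$ if and only if

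$$\nu([a,b])<\frac{(\alpha-a)(b-\alpha)}{\alpha(1-\alpha)(b-a)}\qquad\text{for some }0\le a<\alpha<b\le 1.$$

In particular, under every such protocol, some forecaster of fair coins has sublinear error although its forecasts are independent of the coins and asymptotically uniform on $[0,1]$. The lower bound has a finite-horizon form whose constant is optimal.

## 1 Introduction

A forecaster who is judged by a calibration measure will try to make the measure small. Haghtalab et al. (2024) asked whether honest forecasting can always be the best way to do so. To exclude useless measures they added two requirements. Completeness asks for sublinear error when i.i.d. outcomes are forecast correctly, and soundness asks for linear error when they are forecast by a wrong constant.

Dewasurendra (2026) and, independently, Gokul et al. (2026) showed that the three requirements are incompatible. Dewasurendra traced the obstruction to the evaluator's information, which consists of the forecasts along one path. An evaluator who is handed all $2^T-1$ entries of the forecast tree can truthfully penalize every wrong constant tree. That paper suggests studying intermediate models, including auxiliary forecasts.

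Auxiliary reports raise two difficulties. First, they come from the forecaster, so a bad forecaster can choose them to cover its bad forecasts. Second, a forecaster who learns privately between rounds has no fixed forecast tree to hand over. We therefore allow arbitrary messages, require soundness against every choice of messages, and require truthfulness under private signals. In this model we determine which distributions of forecasts can be penalized on i.i.d. data.

**Theorem 1 (Informal).** *With one extra bit per round, a protocol can be perfectly truthful under private signals, complete, and sound. With unrestricted messages and i.i.d. $\mathrm{Ber}(\alpha)$ outcomes, $0<\alpha<1$, a complete protocol that is perfectly truthful under private signals can force linear error on a limiting forecast distribution exactly when that distribution gives some interval $[a,b]$ around $\alpha$ less mass than*

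$$\tau_\alpha(a,b)=\frac{(\alpha-a)(b-\alpha)}{\alpha(1-\alpha)(b-a)}. \tag{1}$$

The construction starts the forecaster with a small debt, which it can try to reduce by trading on the outcomes at fixed prices. It may pass instead of trading, but only when its forecast says that no trade is favorable. A pass uses up the credit that a winning trade would have used. An honest forecaster therefore never wants to skip a favorable trade, and the restriction costs it nothing. A forecaster who is wrong too often is forced into a long run of losing trades.

The lower bound starts from an honest forecaster who occasionally receives a signal and sometimes goes on to learn the whole future. An uninformed impostor invents signals and copies the honest reports. Two quantities control its error: the expected error of the honest forecaster, and the least error still available to someone who knows the future. Optimality of the honest reports ties any increase in the first to an increase in the second. The exchange rate is at most one when every interval has the mass in (1).

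**Contributions.**

- A protocol with one message bit per round that is strictly truthful, complete, and sound. Its optimal expected error is at most 1 for every outcome process and every finite signal structure (Theorem 4).
- An exact description of the forecast distributions that can be detected on i.i.d. outcomes. One protocol detects all of them, for all $\alpha$ at once (Theorems 5 and 10).
- Sharp thresholds for occasional errors and for bias. Forecasting $\beta$ instead of $\alpha$ on a fraction $\rho$ of the rounds is detectable exactly when $\rho>1/C$, where $C>1$ is the odds ratio between them (Corollary 11).
- A finite-horizon bound on the error of randomly sampled forecasts, with the best possible constant (Theorem 8 and Proposition 12). The lower bounds fail without private signals (Proposition 13).

## 2 Related work

**Truthful calibration.** Haghtalab et al. (2024) obtained truthfulness up to a constant factor. Qiao & Zhao (2025) studied decision-theoretic measures, including a model in which each conditional probability is revealed to the forecaster just before its round. Hartline et al. (2026) achieved perfect truthfulness in the batch setting.

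The closest works are the two impossibility theorems. Dewasurendra (2026) derives a tree-additive form for the Bayes risk and bounds the error of a generic constant misreport by an odds ratio times the truthful error. Gokul et al. (2026) prove a similar comparison. They also rule out truthfulness for independent outcomes under stronger forms of completeness and soundness, and construct $(1+\exp(-\Omega(T^{1-\varepsilon})))$-truthful measures. Neither impossibility theorem allows messages. Like both papers, we use a forecaster who is certain of an outcome as a point of comparison.

| Result | Evaluator sees | Private signals | What can be penalized |
|---|---|---|---|
| Dewasurendra; Gokul et al. | realized path | no | soundness is impossible |
| Dewasurendra | full tree | no | wrong constant trees |
| Theorem 4 | path, one bit per round | yes | wrong constant forecasts |
| Theorems 5 and 10 | path, any messages | yes | exactly the distributions that fall below (1) |
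| Proposition 13 | path, full tree | no | every distribution except $\delta_\alpha$ |

Table 1: Perfectly truthful and complete evaluation, with penalties measured on i.i.d. outcomes.

**Elicitation with menus.** Extra reports can make a non-elicitable statistic elicitable (Lambert et al., 2008). Chambers & Lambert (2021) elicit evolving beliefs through choices from nested menus, and Li & Libgober (2023) use dynamic menus to motivate a forecaster to learn. Our accounts are dynamic menus in this sense, designed to separate bounded honest error from linear error. The level-set argument in Lemma 9 resembles the threshold decomposition of proper losses (Schervish, 1989).

**Testing forecasters.** Testing by betting against forecasts is classical (Shafer & Vovk, 2019). Uninformed forecasters can pass calibration tests (Foster & Vohra, 1998) and much more general ones (Olszewski & Sandroni, 2008) by adapting their forecasts to the data. The forecasts in our lower bound ignore the data and fail ordinary calibration tests. They escape because the protocol must respect the incentives of honest forecasters.

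## 3 Setup

In round $t\le T$ the forecaster sees a private signal $S_t$, submits a report $(p_t,m_t)$ with $p_t\in[0,1]$, and then sees $X_t\in\{0,1\}$. For each horizon $T$, a *protocol* specifies a nonempty set of messages for each round and an error $M_T(x,p,m)\in[0,T]$. Singleton message sets give ordinary calibration measures.

Messages may contain forecast trees, aggregate forecasts, or descriptions of future information. They also cover randomized follow-up questions. A message can list the answers to all possible questions, with the error averaged over the evaluator's coins.

An *environment* is a joint law of $(S_1,X_1,\dots,S_T,X_T)$ with finitely many signal values. It is known to the forecaster and unaffected by reports. A *strategy* maps $(S_{\le t},X_{<t})$ to a report. It is *truthful* if $p_t=\Pr(X_t=1\mid S_{\le t},X_{<t})$ almost surely for all $t$. A randomized strategy also uses an independent private seed, which cannot lower the optimal expected error.

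Write $P_\alpha$ for the environment with i.i.d. $\mathrm{Ber}(\alpha)$ outcomes and no signals. Let $H_T(\alpha)$ be the infimum of the expected error in $P_\alpha$.

**Definition 2 (The three requirements).** A protocol is *perfectly truthful* if, in every environment, some truthful strategy minimizes expected error. It is *strictly truthful* if, in addition, every minimizer is truthful.

It is *complete* if $H_T(\alpha)=o(T)$ for every $\alpha\in[0,1]$ and, for each $x$, some $m$ gives $M_T(x,x,m)=0$.

It is *sound* if $M_T(x,\mathbf 1-x,m)=\Omega(T)$ and, for all $\alpha\ne\beta$, every strategy with $p_t\equiv\beta$ has expected error $\Omega_{\alpha,\beta}(T)$ in $P_\alpha$. Both bounds must be uniform over the messages.

Without messages, these are the completeness and soundness conditions of Haghtalab et al. (2024). To treat nonconstant forecasts, let $\hat\nu_T=T^{-1}\sum_t\delta_{p_t}$.

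**Definition 3 (Detection and evasion).** A sequence of randomized strategies in $P_\alpha$ *has limit* $\nu$ if $\hat\nu_T\to\nu$ weakly, in probability. A protocol *detects $\nu$ at $\alpha$* if there is $c>0$ such that $\liminf_T\mathbb E M_T/T\ge c$ for every sequence with limit $\nu$. The distribution $\nu$ *evades the protocol at $\alpha$* if some sequence with limit $\nu$ has $\mathbb E M_T=o(T)$.

For $0\le a<\alpha<b\le1$, put

$$\kappa(a,b)=\frac{a(1-\alpha)}{\alpha-a}+\frac{\alpha(1-b)}{b-\alpha}=\frac1{\tau_\alpha(a,b)}-1. \tag{2}$$

For a distribution $\nu$ on $[0,1]$, let $\lambda_\alpha(\nu)$ be the least $\lambda\ge0$ such that

$$1-\nu([a,b])\le\lambda\,\kappa(a,b)\,\nu([a,b])\qquad\text{for all }0\le a<\alpha<b\le1, \tag{3}$$

or $\infty$ if there is none. Define

$$\mathcal N_\alpha=\{\nu:\lambda_\alpha(\nu)\le1\}=\{\nu:\nu([a,b])\ge\tau_\alpha(a,b)\text{ for all }0\le a<\alpha<b\le 1\}.$$

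## 4 Messages restore soundness

**Theorem 4 (One bit per round).** *There is a strictly truthful, complete, and sound protocol with messages in $\{0,1\}$ whose optimal expected error is at most 1 in every environment.*

**Theorem 5 (Detection).** *There is a strictly truthful, complete, and sound protocol with finite message sets whose optimal expected error is at most 1 in every environment, and which detects every $\nu\notin\mathcal N_\alpha$ at every $\alpha\in(0,1)$.*

Both protocols are built from *accounts*. An account is specified by an interval of rounds, an integer $K\ge1$, and a set $\mathcal G$ of one or two affine functions $g:[0,1]\to[-1,1]$, called trades. Put

$$I=\{p\in[0,1]:g(p)\ge0\text{ for all }g\in\mathcal G\},\qquad \varphi(x)=\min\Big\{0,\min_{g\in\mathcal G}g(x)\Big\}.$$

The account has a debt $D$ and a credit $G$, both initially $K$. It is *open* while $G\ge1$, and nothing changes once $G<1$. In each of its rounds in which it is open, the forecaster chooses one of the following actions before seeing $x_t$.

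- *Trade $g\in\mathcal G$.* Both $D$ and $G$ change by $g(x_t)$.
- *Pass.* The debt is unchanged and $G$ changes by $\varphi(x_t)$.

The message specifies the action. Forecasts enter through one rule: **a pass submitted with $p_t\notin I$ is executed as a fixed trade from $\mathcal G$.** At all times $0\le G\le D\le K+T$.

**Lemma 6 (The rule does not bind an honest forecaster).** *Suppose passes are always permitted. In every environment, the expected final debt is minimized by a policy that passes in an open account only when the true conditional probability lies in $I$. The minimum is at most $K$.*

*Proof.* Fix the round and the forecaster's information. The least expected future change in debt is nonincreasing in the current credit. Indeed, with more credit one can copy the actions that are optimal for less credit until that account would close, and pass afterwards.

If the true probability $p$ lies outside $I$, some trade has $g(p)<0$. This trade lowers the debt in expectation. For both outcomes it also leaves at least as much credit as a pass, because $g(x)\ge\varphi(x)$. Actions do not affect future information, so passing is suboptimal. Backward induction gives the required policy. Always passing gives final debt $K$. □

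Now take finitely many accounts, with weights $c_i>0$ satisfying $\sum_i c_iK_i\le1/4$. Let $D^i$ be the final debt of account $i$. Let $d^i(x)\in[0,K_i]$ be its minimum over all action sequences on the outcomes $x$. Set

$$M_T(x,p,m)=\sum_i c_i\big(D^i-d^i(x)\big)+\frac1{2T}\sum_{t=1}^T(x_t-p_t)^2, \tag{4}$$

except that $M_T=T$ if $p_t=1-x_t$ for some $t$. The right side of (4) lies between $0$ and $(1+T)/4+1/2\le T$, so the exception can only raise the error.

Every protocol of this form is strictly truthful. By Lemma 6, truthful forecasts with suitable messages minimize all the expected debts simultaneously. The terms $d^i(x)$ do not depend on the strategy. Truthful forecasts almost surely avoid the exception, and they alone minimize the expected squared term.

The optimal expected error is at most $1/4+1/8<1$. When $x$ is deterministic, optimal play attains every $d^i(x)$ and has error zero. Thus the protocol is complete. It also satisfies $M_T(x,\mathbf 1-x,m)=T$. It remains to choose accounts that penalize wrong forecasts.

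*Proof of Theorem 4.* Enumerate the functions $\pm(\theta-x)$, with $\theta\in(0,1)$ rational, as $g_1,g_2,\dots$. Reserve disjoint blocks of rounds of lengths $\lfloor2^{-j}T\rfloor$. On each nonempty block $j$, run one account with $\mathcal G=\{g_j\}$, $K=1$, and weight $2^{-j-2}$. One bit per round specifies the action.

For $\alpha\ne\beta$, some $j$ has $g_j(\alpha)>0>g_j(\beta)$. A forecaster with $p_t\equiv\beta$ trades in every round in which account $j$ is open, whatever its messages. Under $P_\alpha$, the debt and credit follow a random walk with drift $g_j(\alpha)>0$ until the walk falls below its starting point. With some probability $\eta>0$ the infinite walk never does so. The strong law and Fatou's lemma give $\liminf_T\mathbb E D^j/T\ge\eta\, g_j(\alpha)2^{-j}$. Since $d^j\le1$ and all terms of (4) are nonnegative, the expected error is $\Omega(T)$. □

A nonconstant forecaster could close a single account by behaving well for a short time. We prevent this by starting a new account in every round.

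**Lemma 7 (Accounts at all starting times).** *Let $\alpha\in[0,1]$ and $q\in[0,1)$. Suppose that*

$$e=\min_{g\in\mathcal G}g(\alpha),\qquad f=-\mathbb E_{X\sim\mathrm{Ber}(\alpha)}\varphi(X),\qquad 2\gamma=(1-q)e-qf>0,$$

*and that $\exp(-2\gamma(K-1))\le\gamma/8$. For each $s\le T$, run an account $(\mathcal G,K)$ on rounds $s,\dots,T$, with final debt $D^s$. If a randomized strategy in $P_\alpha$ has at most $qT$ forecasts in $I$ with probability at least $1/2$, then*

$$\mathbb E\,\frac1T\sum_{s=1}^TD^s\ge\frac{\gamma^2T}{16}.$$

The credit has positive drift on average over the horizon. A counting argument yields linearly many starting times from which the accumulated drift stays positive, and a constant initial credit absorbs the noise. Appendix A contains the proof.

*Proof of Theorem 5.* Enumerate all pairs $(\mathcal G_j,K_j)$ whose trades have rational coefficients. For $j,s\le T$, run the account $(\mathcal G_j,K_j)$ on rounds $s,\dots,T$ with weight $2^{-j-2}/(K_jT)$. Whenever Lemma 7 applies to a pair $j\le T$, it gives

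$$\mathbb E M_T\ge\frac{2^{-j-2}}{K_j}\Big(\frac{\gamma^2T}{16}-K_j\Big). \tag{5}$$

Soundness follows by taking $q=0$ and a single trade with $g(\alpha)>0>g(\beta)$.

Let $\nu\notin\mathcal N_\alpha$. Choose $a<\alpha<b$ and $q$ with $\nu([a,b])<q<\tau_\alpha(a,b)$. Consider the trades

$$g_+(x)=(\alpha-a)(b-x),\qquad g_-(x)=(b-\alpha)(x-a). \tag{6}$$

They have $I=[a,b]$, and both take the value $e=(\alpha-a)(b-\alpha)$ at $\alpha$. Moreover,

$$f=\alpha(\alpha-a)(1-b)+(1-\alpha)(b-\alpha)a=e\,\kappa(a,b).$$

Hence $(1-q)e-qf=e\big(1-q/\tau_\alpha(a,b)\big)>0$.

Both trades have nonzero slope and supremum norm below 1. A small enough rational perturbation therefore gives valid trades with $(1-q)e-qf>0$ and $\nu(I)<q$. Choose $j$ with these trades and with $K_j$ as large as Lemma 7 requires. Because $I$ is closed, the distributions that give it mass below $q$ form a weak neighborhood of $\nu$. Along any sequence with limit $\nu$, Lemma 7 and (5) therefore apply for all large $T$. □

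## 5 No protocol detects more

A *$\nu$-sampler* is a strategy in $P_\alpha$ that draws $p_t\sim\nu$ afresh in every round and chooses $m_t$ as a function of $(p_{\le t},x_{<t})$. Its forecasts are i.i.d. and independent of the outcomes.

**Theorem 8 (Finite-horizon bound).** *Let $\alpha\in(0,1)$, and let $\nu$ have finite support in $(0,1)$ with $\lambda_\alpha(\nu)<1$. For every perfectly truthful protocol, every $T$, and every $\varepsilon>0$, some $\nu$-sampler satisfies*

$$\mathbb E M_T\le\frac{1+\varepsilon}{1-\lambda_\alpha(\nu)}\,H_T(\alpha). \tag{7}$$

The core of the proof is an inequality about one round. For $p\in(0,1)$, define

$$w_1(p)=\frac{(p-\alpha)_+}{\alpha(1-p)},\qquad w_0(p)=\frac{(\alpha-p)_+}{(1-\alpha)p}.$$

With the convention $1/w_0(0)=1/w_1(1)=0$, these weights satisfy

$$\frac{\alpha(1+w_1(p))}{(1-\alpha)(1+w_0(p))}=\frac p{1-p},\qquad \kappa(a,b)=\frac1{w_0(a)}+\frac1{w_1(b)}. \tag{8}$$

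**Lemma 9 (One-round comparison).** *Let $\Sigma\subset(0,1)$ be finite and contain $\alpha$. Let $A:\Sigma\to\mathbb R$ and $B_0,B_1:\Sigma\to[0,\infty)$. Suppose that, for each $p\in\Sigma$, the choice $p'=p$ minimizes*

$$A(p')+w_0(p)B_0(p')+w_1(p)B_1(p') \tag{9}$$

*over $p'\in\Sigma$. Then every $\nu$ on $\Sigma$ with $\lambda_\alpha(\nu)<\infty$ satisfies*

$$\mathbb E_\nu A-A(\alpha)\le\lambda_\alpha(\nu)\,\mathbb E_\nu[B_0+B_1].$$

In the application, $V$ is the expected error of an honest forecaster who has not yet learned the future. The quantity $F\le V$ is the least expected error available if the future were revealed now. The function $A$ records the next value of $V$, and $B_0+B_1$ records the increase in $F$.

Along the impostor's transcript, Lemma 9 makes $V-\lambda_\alpha(\nu)F$ a supermartingale, up to a factor arbitrarily close to one. It starts at no more than $H_T(\alpha)$ and ends at $(1-\lambda_\alpha(\nu))M_T$, which gives (7). Appendices B and C prove the lemma and the theorem.

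**Theorem 10 (Evasion).** *Let $\alpha\in(0,1)$. Every $\nu\in\mathcal N_\alpha$ evades, at $\alpha$, every perfectly truthful protocol with $H_T(\alpha)=o(T)$. The evading strategies can be taken to be $\nu_T$-samplers with $\nu_T\to\nu$.*

*Proof.* Take a finite grid in $(0,1)$ that contains $\alpha$ and divides $[0,1]$ into pieces of length at most $1/T$. Let $\nu_T'$ be the image of $\nu$ under rounding toward $\alpha$ to this grid. No interval containing $\alpha$ loses mass, so $\nu_T'\in\mathcal N_\alpha$. Put

$$\eta_T=\max\big\{\sqrt{H_T(\alpha)/T},\,1/T\big\},\qquad \nu_T=(1-\eta_T)\nu_T'+\eta_T\delta_\alpha.$$

Then $\nu_T\to\nu$. For $a<\alpha<b$,

$$1-\nu_T([a,b])=(1-\eta_T)\big(1-\nu_T'([a,b])\big)\le(1-\eta_T)\,\kappa(a,b)\,\nu_T([a,b]).$$

So $\lambda_\alpha(\nu_T)\le1-\eta_T$. Theorem 8 gives a $\nu_T$-sampler with expected error at most $2H_T(\alpha)/\eta_T\le2\sqrt{TH_T(\alpha)}=o(T)$. Chebyshev's inequality, applied to each continuous test function, shows that these samplers have limit $\nu$. □

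Theorems 5 and 10 show that $\mathcal N_\alpha$ is exactly the set of distributions that no perfectly truthful and complete protocol detects at $\alpha$.

**Corollary 11 (Explicit thresholds).**

1. *The uniform distribution on $[0,1]$ belongs to $\mathcal N_{1/2}$.*
2. *For distinct $\alpha,\beta\in(0,1)$, let $C$ be the larger of $\frac{\beta(1-\alpha)}{\alpha(1-\beta)}$ and its reciprocal. Then $(1-\rho)\delta_\alpha+\rho\delta_\beta\in\mathcal N_\alpha$ if and only if $\rho\le1/C$.*
3. *The largest mean of a member of $\mathcal N_\alpha$ is $\alpha\ln(1/\alpha)/(1-\alpha)$. The means of the members of $\mathcal N_{1/2}$ fill the interval $[1-\ln2,\ln2]$.*

*Proof.* The first claim is the inequality $4(\frac12-a)(b-\frac12)\le(b-a)^2$.

For the second, assume by symmetry that $\beta>\alpha$. Only intervals with $b<\beta$ constrain $\rho$. Over these, the infimum of $\kappa$ is $1/w_1(\beta)=1/(C-1)$. Thus $\lambda_\alpha=\rho(C-1)/(1-\rho)$, which is at most 1 exactly when $\rho\le1/C$.

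For the third, taking $a=0$ gives $\nu((b,1])\le\frac{\alpha(1-b)}{(1-\alpha)b}$ for $b>\alpha$. The mean is at most $\alpha$ plus the integral of this bound over $(\alpha,1)$, which is the stated value. The distribution on $[\alpha,1]$ with exactly these tails attains it. That distribution lies in $\mathcal N_\alpha$ because $\tau_\alpha(a,b)\le\tau_\alpha(0,b)$. Finally, $\mathcal N_{1/2}$ is convex and invariant under $p\mapsto1-p$. □

The number $C$ is the constant of the tangent comparison in Dewasurendra (2026, Lemma 5). Without messages, it bounds the relative cost of being wrong in every round. With messages, its reciprocal is the largest fraction of rounds on which a forecaster can be wrong without being detected.

The two known impossibility results thus respond differently to messages. The one for constant forecasts disappears, by Theorem 4. The stronger soundness of Gokul et al. (2026) asks for linear error, in our normalization, on every miscalibrated i.i.d. law of forecast–outcome pairs. Under private signals it remains incompatible with perfect truthfulness and completeness. For example, $\nu=\frac34\delta_{1/2}+\frac14\delta_{2/3}$ has $\lambda_{1/2}(\nu)=1/3$, so some $\nu$-sampler has expected error at most $2H_T(1/2)$.

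## 6 The constant is optimal and signals are necessary

**Proposition 12 (Optimal constant).** *Let $\alpha$ and $\nu$ be as in Theorem 8, and let $\varepsilon>0$. For all large $T$, there is a perfectly truthful protocol with $H_T(\alpha)>0$ under which every $\nu$-sampler has expected error at least $(1-\varepsilon)H_T(\alpha)/(1-\lambda_\alpha(\nu))$.*

A single account with a large initial credit attains this bound (Appendix D). The next result shows that Theorem 10 depends on private signals.

**Proposition 13 (No private signals).** *There is a protocol that detects every $\nu\ne\delta_\alpha$ at every $\alpha\in(0,1)$ and has the following property. In every environment without signals, some truthful strategy is optimal and has expected error at most 1.*

*Proof.* Let $\mu=\int_0^1P_\theta\,d\theta$. A sequence $x$ with $k$ ones has $\mu(x)=1/\big((T+1)\binom Tk\big)\ge P_\alpha(x)/(T+1)$.

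The first message is a forecast tree, with induced law $Q$ on outcome sequences. Put $R=\{y:TQ(y)<\mu(y)\}$. The error is $T$ if a forecast departs from the tree. Otherwise it is $\frac12\big(T\,\mathbf 1[x\in R]+\mu(R^c)\big)$. Departing never helps. Under an outcome law $P$, following the tree costs $\frac12(TP(R)+\mu(R^c))$ in expectation. This is minimized by $Q=P$, with value at most $1/2$.

For detection, let $L=\prod_tp_t^{X_t}(1-p_t)^{1-X_t}$ and $\psi(p)=\sqrt{\alpha p}+\sqrt{(1-\alpha)(1-p)}$. The function $\psi$ is continuous and positive, and it is below 1 except at $\alpha$. Under $P_\alpha$, the variable $\sqrt{L/P_\alpha(X)}\big/\prod_t\psi(p_t)$ has mean one. Along a sequence with limit $\nu\ne\delta_\alpha$, we have $T^{-1}\sum_t\ln\psi(p_t)\to\int\ln\psi\,d\nu<0$ in probability. By Markov's inequality, $L/P_\alpha(X)$ is exponentially small with probability tending to one. On that event, for large $T$, either a forecast departed from the tree or $X\in R$. In both cases the error is at least $T/2$. □

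The squared-count score of Dewasurendra (2026) does not give this conclusion, even for $\nu=\delta_\beta$. Let a tree forecast $\beta$ until the running count first differs from $\alpha t$ by more than $T^{2/3}$, and $\alpha$ afterwards. Under $P_\alpha$, all realized forecasts equal $\beta$ with probability tending to one. Yet the tree's expected count is within $T^{2/3}+1$ of $\alpha T$, so its expected score is $O(T^{1/3})$.

## 7 Discussion

Whether an honest forecaster should pass or preserve its credit depends on what it expects to learn later. Its realized forecasts do not reveal this, but one bit lets it act on it. That is enough to make perfect truthfulness compatible with completeness and soundness. Richer messages detect more, up to the boundary (1). Under private signals, the same freedom that protects honest forecasters lets every distribution in $\mathcal N_\alpha$ escape.

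The characterization concerns binary i.i.d. outcomes and the marginal distribution of the forecasts. We have not determined which joint laws of forecasts and outcomes can be detected, or what replaces intervals when there are more than two outcomes. The protocol of Theorem 5 uses up to $T^2$ ternary symbols per round, and we do not know whether a bounded number would reach the same boundary.

## A Proof of the bound for accounts at all starting times

We prove Lemma 7. Since $f\ge0$, its hypothesis implies $0<e\le1$. Let $E$ be the event that at most $qT$ forecasts lie in $I$, and put

$$y_t=e\,\mathbf 1[p_t\notin I]-f\,\mathbf 1[p_t\in I]-\gamma,\qquad Y_t=\sum_{i\le t}y_i.$$

Then $y_t\le1$, $Y_0=0$, and $Y_T\ge\gamma T$ on $E$.

**Good starting times.** The following count is a form of the lemma of Pliss (1972). Work on $E$. For each integer $0\le k\le\gamma T/2$, let $s(k)-1$ be the last index $t\ge0$ with $Y_t\le k$. Then $s(k)\le T$. Because the increments are at most 1, we have $Y_{s(k)-1}\in(k-1,k]$, so the times $s(k)$ are distinct. This gives at least $\gamma T/2$ times $s$ such that

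$$\sum_{i=s}^ty_i>0\ \text{ for all }s\le t\le T,\qquad \sum_{i=s}^Ty_i\ge\frac{\gamma T}2. \tag{10}$$

**Noise.** Fix a deterministic $s$. Let $\Delta_t\in[-1,1]$ be the change in the credit of account $s$ in round $t$. Let $\mathcal F_t$ be generated by the private seed and $X_{<t}$, and set $Z_t=\Delta_t-\mathbb E[\Delta_t\mid\mathcal F_t]$. Hoeffding's lemma gives $\mathbb E[\exp(-2\gamma Z_t)\mid\mathcal F_t]\le\exp(2\gamma^2)$. Hence

$$\exp\Big(-2\gamma\sum_{i=s}^t(Z_i+\gamma)\Big)$$

is a nonnegative supermartingale starting at 1. Call $s$ *unlucky* if $\sum_{i=s}^t(Z_i+\gamma)<-(K-1)$ for some $t$. By Ville's maximal inequality, this has probability at most $\exp(-2\gamma(K-1))\le\gamma/8$. The number $N$ of unlucky times therefore satisfies $\mathbb EN\le\gamma T/8$.

**Conclusion.** In an open account, a trade has conditional mean at least $e$. A pass has conditional mean $-f$ and is executed only if $p_t\in I$. Thus $\mathbb E[\Delta_t\mid\mathcal F_t]\ge y_t+\gamma$. If $s$ is not unlucky and its account is open in rounds $s,\dots,t$, its credit after round $t$ is at least

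$$K+\sum_{i=s}^t(y_i+\gamma+Z_i)\ge1+\sum_{i=s}^ty_i.$$

If $s$ also satisfies (10), induction shows that the account never closes. Its final credit, and hence its final debt, is then at least $\gamma T/2$. All debts are nonnegative, so

$$\sum_sD^s\ge\frac{\gamma T}2\Big(\frac{\gamma T}2\mathbf 1_E-N\Big).$$

Taking expectations gives $\mathbb E\sum_sD^s\ge\frac{\gamma T}2\big(\frac{\gamma T}4-\frac{\gamma T}8\big)=\gamma^2T^2/16$. □

## B Proof of the one-round comparison

We prove Lemma 9. Subtract a constant so that $A(\alpha)=0$. The hypothesis at $p=\alpha$ gives $A\ge0$.

Take $\alpha\le p<p'$ in $\Sigma$. Then $w_0$ vanishes at both points and $w_1(p)<w_1(p')$. Adding the optimality inequalities for $p$ against $p'$ and for $p'$ against $p$ gives $B_1(p')\le B_1(p)$. The first of these inequalities then gives

$$A(p')-A(p)\ge w_1(p)\big(B_1(p)-B_1(p')\big)\ge0.$$

So $A$ is nondecreasing to the right of $\alpha$. Symmetrically, it is nonincreasing to the left.

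For $s>0$, let $b_s$ be the smallest point of $\Sigma$ above $\alpha$ with $A\ge s$, or 1 if there is none. Let $a_s$ be the largest such point below $\alpha$, or 0 if there is none. By monotonicity,

$$\{p\in\Sigma:A(p)<s\}=\Sigma\cap(a_s,b_s). \tag{11}$$

We claim that every $p'\in\Sigma$, on either side of $\alpha$, satisfies

$$B_1(p')\ge\int_{A(p')}^\infty\frac{ds}{w_1(b_s)}. \tag{12}$$

Use downward induction on the finitely many values of $A(p')$. If no point above $\alpha$ has a larger value of $A$, the integral is zero. Otherwise let $p$ be the smallest point above $\alpha$ with $A(p)>A(p')$. Then $b_s=p$ for $A(p')<s\le A(p)$. Optimality of $p$ against $p'$ in (9) gives

$$B_1(p')\ge B_1(p)+\frac{A(p)-A(p')}{w_1(p)}.$$

The induction hypothesis at $p$ completes the proof of (12).

The symmetric argument bounds $B_0(p')$ by the corresponding integral of $1/w_0(a_s)$. Add the two bounds and average over $p'\sim\nu$. By (8) and (11),

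$$\mathbb E_\nu[B_0+B_1]\ge\int_0^\infty\kappa(a_s,b_s)\,\nu\big((a_s,b_s)\big)\,ds.$$

Inequality (3) also holds for open intervals, by approximation from inside and continuity of $\kappa$ on $[0,\alpha)\times(\alpha,1]$. Therefore

$$\lambda_\alpha(\nu)\,\mathbb E_\nu[B_0+B_1]\ge\int_0^\infty\nu(A\ge s)\,ds=\mathbb E_\nu A.\qquad\square$$

## C Proof of the finite-horizon bound

We prove Theorem 8. Write $\lambda=\lambda_\alpha(\nu)$, $\Sigma=\operatorname{supp}\nu\cup\{\alpha\}$, $\alpha_1=\alpha$, and $\alpha_0=1-\alpha$. Fix $\delta\in(0,1)$. Set $\pi(\alpha)=1-\delta$, and choose $\pi(p)>0$ for the other points of $\Sigma$ so that

$$\sum_{p\ne\alpha}\pi(p)\big(1+w_0(p)+w_1(p)\big)\le\delta.$$

**The environment.** The outcomes are i.i.d. $\mathrm{Ber}(\alpha)$, and the forecaster starts uninformed. If it enters round $t$ uninformed and $X_t=x$, fresh randomness selects one of the following cases.

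1. For each $p\in\Sigma$, with probability $\pi(p)$: the signal is $S_t=p$, and the forecaster stays uninformed.
2. For each $p\in\Sigma$, with probability $\pi(p)w_x(p)$: the signal is $S_t=p$, and $S_{t+1}$ reveals $X_{t+1},\dots,X_T$.
3. With the remaining probability: $S_t$ reveals $X_t,\dots,X_T$.

A revealing signal lies outside $\Sigma$ and also states whether it arose from case 2 or case 3. Later signals repeat it.

For $h=(s_1,x_1,\dots,s_t,x_t)\in(\Sigma\times\{0,1\})^t$, let $U_h$ be the event that the first $t$ signals and outcomes are $h$ and that case 1 occurred in each of these rounds. Every $U_h$ has positive probability. Given $U_h$, the remaining outcomes are i.i.d. $\mathrm{Ber}(\alpha)$, and their joint law with the remaining signals depends only on $t$. A forecaster who sees $h$ and then $p\in\Sigma$ knows that $U_h$ occurred. By (8), its conditional probability of $X_{t+1}=1$ is $p$.

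Fix an optimal truthful strategy $\sigma$ for this environment. Along $h$ it submits a sequence $r(h)$ of $t$ reports, whose forecasts are $s_1,\dots,s_t$. The sampler draws $s_t\sim\nu$ in each round, treats it as a signal, and submits the report that $\sigma$ prescribes. It is a $\nu$-sampler.

**Two values.** Write the error as a function of the outcome sequence and the report sequence. Define

$$V(h)=\mathbb E_\sigma[M_T\mid U_h],\qquad F(h)=\mathbb E_{Y\sim\mathrm{Ber}(\alpha)^{\otimes(T-t)}}\ \inf_{r'}M_T\big((x_{\le t},Y),(r(h),r')\big),$$

where $r'$ ranges over report sequences for the remaining rounds. Then $0\le F\le V$, and at $t=T$ both equal the realized error. A forecaster may ignore its signals, so $V(\varnothing)\le H_T(\alpha)$.

Fix $h$ of length $t<T$, and write $hpx$ for its extension by signal $p$ and outcome $x$. Let $F_x(h)$ be the expectation defining $F(h)$, conditioned on the next outcome being $x$. Then $F(h)=\sum_x\alpha_xF_x(h)$. Fixing one more report cannot lower an infimum, so $F(hpx)\ge F_x(h)$. Put

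$$A(p)=\sum_x\alpha_xV(hpx),\qquad B_x(p)=\alpha_x\big(F(hpx)-F_x(h)\big)\ge0.$$

**Optimality.** Condition on $U_h$ and $S_{t+1}=p$. Outcome $x$ occurs together with case 1 with probability $\alpha_x/z$, and together with case 2 with probability $\alpha_xw_x(p)/z$, where $z=\sum_x\alpha_x(1+w_x(p))$. In case 2 the later outcomes are still i.i.d. $\mathrm{Ber}(\alpha)$. The conditional expected error of $\sigma$ is therefore at least

$$\frac1z\sum_x\alpha_x\big[V(hpx)+w_x(p)F(hpx)\big].$$

For $p'\in\Sigma$ and $\eta>0$, consider the following deviation on this event. Submit the report that $\sigma$ prescribes after signal $p'$. If the next signal shows that case 2 occurred, finish with reports that come within $\eta$ of the infimum for the revealed outcomes. Otherwise follow $\sigma$ as if $S_{t+1}$ had been $p'$. The future has the same law given $U_{hpx}$ as given $U_{hp'x}$, so the deviation has conditional expected error at most

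$$\eta+\frac1z\sum_x\alpha_x\big[V(hp'x)+w_x(p)F(hp'x)\big].$$

This also holds when $t+1=T$, since then $V=F$ and no further report is needed.

The conditioning event has positive probability and $\sigma$ is optimal. So the first display is at most the second. Let $\eta\to0$, multiply by $z$, and subtract $\sum_x\alpha_xw_x(p)F_x(h)$ from both sides. The result is the hypothesis of Lemma 9.

**The potential.** For independent $p\sim\nu$ and $X\sim\mathrm{Ber}(\alpha)$, Lemma 9 gives

$$\mathbb EV(hpX)-A(\alpha)\le\lambda\big(\mathbb EF(hpX)-F(h)\big).$$

Errors are nonnegative and $\pi(\alpha)=1-\delta$, so $V(h)\ge(1-\delta)A(\alpha)$. Let $\Phi=V-\lambda F$, and note that $\Phi\ge(1-\lambda)V$. Then

$$\mathbb E\Phi(hpX)\le\frac{V(h)}{1-\delta}-\lambda F(h)\le\Big(1+\frac{\delta}{(1-\delta)(1-\lambda)}\Big)\Phi(h).$$

The sampler extends its history by exactly such a pair $(p,X)$ in every round. At the end, $\Phi=(1-\lambda)M_T$. Iterating gives

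$$(1-\lambda)\,\mathbb EM_T\le\Big(1+\frac{\delta}{(1-\delta)(1-\lambda)}\Big)^TH_T(\alpha).$$

A sufficiently small $\delta$ proves (7). The argument used truthfulness in only one environment, whose outcomes are i.i.d. $\mathrm{Ber}(\alpha)$. □

## D Proof that the constant is optimal

We prove Proposition 12. If $\lambda_\alpha(\nu)=0$, a constant positive error suffices. Otherwise choose $a<\alpha<b$ such that, with $q=\nu([a,b])$ and $\kappa=\kappa(a,b)$, the number

$$\lambda'=\frac{1-q}{\kappa q}\in(0,1)$$

is as close to $\lambda_\alpha(\nu)$ as desired.

For $T\ge K>2$, run one account on all rounds with the trades (6) and initial credit $K$. Write $D_t$ and $G_t$ for its debt and credit after round $t$, and let the error be $D_T/2\in[0,T]$. By Lemma 6 the protocol is perfectly truthful. Under $P_\alpha$ each trade has mean $e>0$, so always passing is optimal and $H_T(\alpha)=K/2$.

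Fix a $\nu$-sampler. Let $n_t$ and $n'_t$ be the expected numbers of trades and passes executed in the open account during the first $t$ rounds. Then

$$\mathbb ED_t=K+en_t,\qquad \mathbb EG_t=K+en_t-e\kappa n'_t.$$

Whether the account is open is determined before the forecast is drawn, and the forecast forces a trade with probability $1-q$. Hence $n_t\ge(1-q)(n_t+n'_t)$, which is equivalent to $\kappa n'_t\le n_t/\lambda'$. It follows that

$$\mathbb ED_T\ge\mathbb ED_t\ge K+\frac{\lambda'}{1-\lambda'}\big(K-\mathbb EG_t\big)\qquad\text{for all }t\le T. \tag{13}$$

Suppose that $\mathbb ED_T<(K-2)/(1-\lambda')$. Then

$$\sum_{t=0}^{T-1}\Pr(G_t\ge1)=n_T+n_T'\le\frac K{e(1-q)(1-\lambda')}.$$

The series $\sum_t1/(K+t)$ diverges. Once $T$ exceeds a threshold that does not depend on the sampler, some $t<T$ must therefore satisfy $(K+t)\Pr(G_t\ge1)\le1$. Since $G_t\le K+t$, this gives $\mathbb EG_t\le2$. Inequality (13) now contradicts the supposition.

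For all large $T$, every $\nu$-sampler thus has expected error at least $(1-2/K)H_T(\alpha)/(1-\lambda')$. Taking $K$ large and $\lambda'$ close to $\lambda_\alpha(\nu)$ completes the proof. □
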